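# Counting Equilibria in Wideband Rayleigh Parallel Multiple Access Channels with an SNR Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The power allocation game on a parallel multiple access channel almost surely has a unique Nash equilibrium, which attracts all interior orbits of the replicator dynamics. We examine how much of this survives when Shannon's rate is replaced by the usual model of practical coding, $\log(1+\mathrm{SINR}/\Gamma)$. We consider $K$ users and $A$ nodes with i.i.d. Rayleigh fading, equal bandwidths, noise levels and power budgets, and a fixed SNR per node. If $\Gamma>1$ is fixed, $K\to\infty$ and $A/K\to\infty$, we show that the game has $K^{(1-1/\Gamma+o(1))A}$ equilibria with high probability. The same estimate holds for the number of equilibria that are asymptotically stable under the replicator dynamics. For fixed $K$ and bounded $\Gamma\ge1$, we also locate the breakdown of uniqueness. With high probability, the equilibrium is unique if $(\Gamma-1)A\to0$, and there are at least $e^{c(\Gamma-1)A}$ stable equilibria if $(\Gamma-1)A\to\infty$.

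## 1. Introduction

When the transmitters of a wireless network choose their powers independently, it is the uniqueness of equilibrium that makes the outcome predictable. For parallel multiple access channels (MAC) with single user decoding, Mertikopoulos, Belmega, Moustakas and Lasaulce [1] proved a strong result of this kind. Although the usual weak interference conditions fail, the equilibrium is almost surely unique, and the replicator dynamics reach it from every interior initial condition. The convergence was later shown to be exponentially fast [2].

These results assume that users transmit at the Shannon rate. With practical constellations and codes, rates are modeled by dividing the signal to interference-plus-noise ratio (SINR) by a constant $\Gamma>1$, the *SNR gap*, as in the games of Scutari, Palomar and Barbarossa [3]. Equivalently, one keeps Shannon's formula and multiplies the noise and all cross gains by $\Gamma$. The gap is therefore also a first test of the question, raised at the end of [1], of whether the analysis extends to interference channels. We ask *a*) how large a gap the uniqueness theorem tolerates; *b*) how many equilibria appear beyond that point; and *c*) how many of them can be the outcome of learning.

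It is well known that strong interference can produce several frequency-division equilibria [3], and the case of two users and two bands is worked out in [4]. For users with identical gains and a common crosstalk coefficient, which plays the role of $\Gamma$, Altman, Avrachenkov and Garnaev [5] proved uniqueness below $1$ and found a continuum of equilibria at $1$. For larger networks, the closest results concern finite games in which each user selects one channel. Perlaza, Lasaulce and Debbah [6] bound the number of equilibria of such a game in the parallel MAC. Bistritz and Leshem [7] find many inefficient equilibria under sufficiently strong interference, and they relate equilibria of random games to matchings in random bipartite graphs, a tool that we also use. We know of no earlier determination of the growth rate of the number of water-filling equilibria in a large random network.

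In this paper we study symmetric networks with i.i.d. Rayleigh fading and a fixed SNR per node. Our main result is that *for every fixed $\Gamma>1$, a network with $K\to\infty$ users and $A\gg K$ nodes has $K^{(1-1/\Gamma+o(1))A}$ equilibria with high probability, and the same exponent counts the stable ones*. Thus a gap of 3 dB turns one global attractor into roughly $K^{A/2}$ local ones. These differ in performance: their sum rates correspond to effective gaps ranging over the whole interval $(\Gamma,\Gamma^2)$.

We then determine how far the uniqueness theorem can be extended. For $\Gamma<1$, the equilibrium is unique for all positive gains. For $\Gamma\geq1$, it is unique with probability at least $1-4K^2A\log\Gamma$. A matching lower bound shows that *for a fixed number of users, the largest tolerable value of $\Gamma-1$ is of order $1/A$*.

**Notational Conventions.** Users are indexed by $k,\ell$ and nodes by $\alpha,\beta$. A *link* is a pair $(k,\alpha)$, and the *support* of a profile is the set of links with positive power. Logarithms are natural unless indicated, $x^+=\max\{x,0\}$, and $L=\log K$. We write "w.h.p." for "with probability tending to one".

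## 2. The System Model

There are $K\ge2$ users and $A\ge2$ nodes, which operate in orthogonal bands of equal width and have noise level $\sigma^2>0$. User $k$ chooses powers $p_{k\alpha}\ge0$ with
$$\sum_\alpha p_{k\alpha}=P\equiv A/K,$$
so the average power per node is one. The gains $g_{k\alpha}$ are static and are drawn independently from the exponential law of mean one. In the game $\mathfrak G_\Gamma$, the payoff of user $k$ is
$$u_k(p)=\sum_\alpha\log\left(1+\frac1\Gamma\,\frac{g_{k\alpha}p_{k\alpha}}{\sigma^2+\sum_{\ell\ne k}g_{\ell\alpha}p_{\ell\alpha}}\right).$$
For $\Gamma=1$ this is the game of [1]. Since $u_k$ is concave in $p_k$, an equilibrium exists for every $\Gamma>0$ [8].

As in [1], users learn by following the replicator dynamics of the marginal payoffs $v_{k\alpha}=\partial u_k/\partial p_{k\alpha}$:
$$\dot p_{k\alpha}=p_{k\alpha}\Big(v_{k\alpha}-P^{-1}\sum_\beta p_{k\beta}v_{k\beta}\Big).\tag{1}$$
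An equilibrium is called *stable* if it is asymptotically stable under (1). We write $N$ for the number of Nash equilibria of $\mathfrak G_\Gamma$ and $N_{\rm st}$ for the number of stable ones.

Throughout, we set
$$\theta=1-\frac1\Gamma,\qquad \nu=\Gamma\sigma^2,\qquad r_\alpha=\nu+\Gamma\sum_kg_{k\alpha}p_{k\alpha},\qquad s_{k\alpha}=\frac{\Gamma g_{k\alpha}p_{k\alpha}}{r_\alpha}.$$
The *reference game* is the game with the same gains, gap $1$ and noise level $\nu$.

## 3. Equilibrium Analysis

In this section we bound the number of equilibria from above. The matching constructions are given in Section 4.

### 3.1. Nash Equilibrium Conditions

Differentiation gives $v_{k\alpha}=g_{k\alpha}/[r_\alpha(1-\theta s_{k\alpha})]$. Hence $p$ is an equilibrium if and only if there are *water levels* $w_k>0$ such that
$$w_kg_{k\alpha}\le r_\alpha(1-\theta s_{k\alpha}),\quad\text{with equality whenever }p_{k\alpha}>0.\tag{2}$$
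With the increasing function $\varphi(s)=s/[\Gamma(1-\theta s)]$ on $[0,1]$, we then have
$$\frac{p_{k\alpha}}{w_k}=\varphi(s_{k\alpha}),\qquad P=w_k\sum_\alpha\varphi(s_{k\alpha}),\qquad \frac{\nu}{r_\alpha}+\sum_ks_{k\alpha}=1.\tag{3}$$

The range $\Gamma<1$, which models a processing gain, is settled by the classical maximal ratio argument for gross substitutes.

**Proposition 1.** *If $\Gamma<1$, then $N=1$ for every realization of positive gains.*

*Proof.* By (2), $s_{k\alpha}=(w_kg_{k\alpha}/r_\alpha-1)^+/|\theta|$. Given two equilibria, suppose that the largest of the ratios $w_k'/w_k$ and $r_\alpha'/r_\alpha$ exceeds $1$. If it is attained at a user $k$, then $s'_{k\alpha}\ge s_{k\alpha}$ for all $\alpha$, contradicting the second identity in (3). If it is attained at a node $\alpha$, then $s'_{k\alpha}\le s_{k\alpha}$ for all $k$, contradicting the third. By symmetry $w=w'$ and $r=r'$, so the equilibria coincide. ∎

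From now on $\Gamma\ge1$, so that $s/\Gamma\le\varphi(s)\le s$. In particular, every equilibrium satisfies $p_{k\alpha}\le w_k$, and hence $w_k\ge1/K$.

**Lemma 2.** *Almost surely, distinct equilibria have distinct supports.*

*Proof.* Fix a set $E$ containing at least one link of each user. The received powers $x=(g_{k\alpha}p_{k\alpha})\in(0,\infty)^E$ of an equilibrium with support $E$ determine $r$ and $s$, then $w$ by (3), and finally the gains $g_E$ on $E$ by (2). Thus $g_E=\Psi(x)$ for a fixed smooth map $\Psi:(0,\infty)^E\to(0,\infty)^E$.

By Sard's theorem, $g_E$ is almost surely a regular value of $\Psi$, so its preimages are isolated. On the other hand, the equilibria with support $E$ form a convex set, because both sides of (2) are affine in $(p,w)$. Hence there is at most one. ∎

### 3.2. Small Gaps

We first show that approximate solutions of the reference game have nearly the same water levels. For $w\in(0,\infty)^K$, let
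$$Y_\alpha=\max\{\nu,\ \max_k w_kg_{k\alpha}\}.$$

**Definition 3.** A pair $(p,w)$ is *$\eta$-balanced* at $\alpha$ if

1. $w_kg_{k\alpha}\ge e^{-\eta}Y_\alpha$ whenever $p_{k\alpha}>0$;
2. $e^{-\eta}(1-\nu/Y_\alpha)\le\sum_kp_{k\alpha}/w_k\le e^{\eta}(1-\nu/Y_\alpha)$.

Every equilibrium of $\mathfrak G_\Gamma$ is $(\log\Gamma)$-balanced at all nodes and satisfies
$$Y_\alpha\le r_\alpha\le\Gamma Y_\alpha.\tag{4}$$
Indeed, $Y_\alpha=r_\alpha=\nu$ at an unused node. If $k$ uses $\alpha$, then (2) and $s_{k\alpha}\le1-\nu/r_\alpha$ give
$$\nu+(r_\alpha-\nu)/\Gamma\le w_kg_{k\alpha}\le Y_\alpha\le r_\alpha.$$
This proves (4) and the first condition. It also shows that $\sum_ks_{k\alpha}=1-\nu/r_\alpha$ lies between $1-\nu/Y_\alpha$ and $\Gamma(1-\nu/Y_\alpha)$. The second condition follows from $s/\Gamma\le\varphi(s)\le s$. In the same way, equilibria of the reference game are $0$-balanced and have $r_\alpha=Y_\alpha$.

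These facts and the next lemma remain valid if some gains are set to zero, provided each user keeps a positive gain.

**Lemma 4.** *Let $(p,w)$ and $(p',w')$ be $\eta$-balanced outside a set $B$ of nodes. Suppose that in both profiles each user spends at most $\rho P$ on $B$, where $0\le\rho<1$. Then, for all $k$,*
$$|\log(w_k'/w_k)|\le K\kappa,\qquad\text{where }\kappa=2\eta-\log(1-\rho).$$

*Proof.* The idea is that a group of users whose levels rise far above the rest would take over every node it used before, and so exceed its budget.

Suppose that $\log(w_k'/w_k)>K\kappa$ for some $k$. Then one of the $K$ intervals $(j\kappa,(j+1)\kappa]$, $0\le j<K$, contains none of these logarithms. Hence there are $t\ge0$ and a nonempty set $U$ of users such that $w_k'>e^{t+\kappa}w_k$ on $U$ and $w_\ell'\le e^tw_\ell$ outside $U$.

Let $\alpha\notin B$ be used in $p$ by some $k\in U$. Then $Y'_\alpha\ge w'_kg_{k\alpha}>e^{t+\eta}Y_\alpha$. For $\ell\notin U$ we get $w'_\ell g_{\ell\alpha}\le e^tY_\alpha<e^{-\eta}Y'_\alpha$, so only members of $U$ use $\alpha$ in $p'$. Therefore
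$$\sum_{k\in U}\frac{p'_{k\alpha}}{w'_k}\ge e^{-\eta}\Big(1-\frac\nu{Y_\alpha}\Big)\ge e^{-2\eta}\sum_{k\in U}\frac{p_{k\alpha}}{w_k}.$$
Summing over these nodes gives $\sum_UP/w_k'\ge e^{-\kappa}\sum_UP/w_k$, which contradicts $w'_k>e^\kappa w_k$ on $U$. The opposite bound follows by symmetry. ∎

This yields a quantitative form of the uniqueness theorem of [1].

**Theorem 5.** *For all $K,A\ge2$, $\sigma^2>0$ and $\Gamma\ge1$,*
$$\mathbb P(N>1)\le\mathbb E[\log_2N]\le4K^2A\log\Gamma.$$

*Proof.* As in the isolating lemma of [9], we attach to each link a threshold that does not depend on its own gain. Fix $(k,\alpha)$ and delete this link by setting its gain to zero. Let $(q,w^*,r^*)$ be an equilibrium of the resulting reference game. By Lemma 4 with $\eta=\rho=0$, the number $t=r^*_\alpha/w^*_k$ is determined by the other gains.

Let $(p,w,r)$ be any equilibrium of $\mathfrak G_\Gamma$. If $p_{k\alpha}=0$, it remains an equilibrium after the deletion. By Lemma 4, $w$ and $w^*$ then agree within a factor $\Gamma^{2K}$, and (2) and (4) give
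$$g_{k\alpha}\le r_\alpha/w_k\le\Gamma^{4K+1}t.$$
If instead $p_{k\alpha}>0$ and $g_{k\alpha}\le t$, then $q$ remains an equilibrium when the link is restored. The same comparison gives
$$g_{k\alpha}\ge r_\alpha/(\Gamma w_k)\ge\Gamma^{-4K-1}t.$$

Call the link *ambiguous* if $|\log(g_{k\alpha}/t)|\le(4K+1)\log\Gamma$. Any other link is used either by all equilibria or by none. By Lemma 2, $\log_2N$ is almost surely at most the number of ambiguous links. The density of $\log g_{k\alpha}$ is at most $1/e$, so each link is ambiguous with probability at most $(8K+2)e^{-1}\log\Gamma\le4K\log\Gamma$. ∎

### 3.3. Counting Supports

For a fixed gap we need a much sharper estimate. Define the *deficit* of a link by
$$d_{k\alpha}(w)=1-\frac{w_kg_{k\alpha}}{\max_\ell w_\ell g_{\ell\alpha}}.$$
At equilibrium, (2) gives $d_{k\alpha}(w)\le\theta s_{k\alpha}$ on the support. The set $S_\alpha$ of users of node $\alpha$ therefore obeys the knapsack constraint
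$$\sum_{k\in S_\alpha}d_{k\alpha}(w)\le\theta.\tag{5}$$
The next lemma controls the number of such sets, uniformly in the water levels.

**Lemma 6.** *Let $0<\delta\le1$, $\Lambda=(1+\delta)L$ and $Z_\alpha(w)=\sum_ke^{-\Lambda d_{k\alpha}(w)}$. For every deterministic $w\in(0,\infty)^K$,*
$$\mathbb E\,e^{\delta Z_\alpha(w)/4}\le12.$$

*Proof.* Let $H(t)=\int_0^te^{-g}e^{-\Lambda(1-g/t)}\,dg$. For $t\le L$, integration gives $H(t)\le e^{-t}/(\Lambda/t-1)\le e^{-t}/\delta$. For $t>L$, splitting the integral at $L$ gives $H(t)\le H(L)+e^{-L}\le2/(\delta K)$. Since $e^{x}\le1+2x$ on $[0,1]$, it follows that for all $t>0$,
$$\int_0^te^{-g}\exp\Big(\frac\delta4e^{-\Lambda(1-g/t)}\Big)dg\le1-e^{-t}+\frac\delta2H(t)\le\exp\Big(\frac1K-\frac{e^{-t}}2\Big).$$

Decompose the expectation according to the user $j$ who maximizes $w_jg_{j\alpha}$ and the value $y$ of this maximum. User $j$ contributes a factor $e^{\delta/4}$. Each other user contributes the integral above with $t=y/w_k$. Writing $\zeta(y)=\sum_ke^{-y/w_k}$, the product of these integrals is at most $e^{3/2-\zeta(y)/2}$. The densities of the variables $w_jg_{j\alpha}$ sum to $-\zeta'(y)$, so
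$$\mathbb E\,e^{\delta Z_\alpha/4}\le e^{7/4}\int_0^\infty e^{-\zeta(y)/2}\,(-\zeta'(y))\,dy\le2e^{7/4}<12.\qquad∎$$

**Proposition 7.** *Fix $\Gamma>1$, $\sigma^2>0$ and $\varepsilon>0$. If $K\to\infty$ and $A/K\to\infty$, then $\log N\le(\theta+\varepsilon)AL$ w.h.p.*

*Proof.* W.h.p. all gains lie in $[A^{-3},A]$. For large $A$, every equilibrium then satisfies $1/K\le w_k\le r_1/g_{k1}\le A^6$.

Fix $\delta\in(0,1]$ and round each $w_k$ up to an integer power $\hat w_k$ of $e^{\delta/K}$. The rounded vectors lie in a deterministic set $\mathcal W$ with
$$\log|\mathcal W|=O(K\log K+K\log\log A)=o(AL).$$
Rounding increases each deficit by at most $\delta/K$, so (5) holds for $\hat w$ with $\theta+\delta$ in place of $\theta$. The number of sets $S_\alpha$ satisfying this inequality is at most
$$e^{\Lambda(\theta+\delta)}\prod_k\big(1+e^{-\Lambda d_{k\alpha}(\hat w)}\big)\le\exp\big(\Lambda(\theta+\delta)+Z_\alpha(\hat w)\big).$$

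By Lemma 6 and the independence of the nodes,
$$\mathbb P\Big(\max_{\hat w\in\mathcal W}\sum_\alpha Z_\alpha(\hat w)>\delta AL\Big)\le|\mathcal W|\,12^Ae^{-\delta^2AL/4}\to0.$$
Lemma 2 now gives $\log N\le[(1+\delta)(\theta+\delta)+\delta+o(1)]AL$ w.h.p. It remains to take $\delta$ small. ∎

## 4. Stable Equilibria of the Replicator Dynamics

The mechanism behind our constructions is that a gap protects the occupant of a node against rivals whose gains are up to about $\Gamma$ times larger. The best gain at a node is typically close to $L$, and about $K^{1-1/\Gamma}$ users have a gain above $L/\Gamma$. To turn these choices into equilibria, we must keep the water levels aligned and deal with the atypical nodes.

### 4.1. Orthogonal Allocations

An *allocation* assigns an owner to every node. Each user water-fills over the nodes that he owns, so $p_{k\alpha}=(w_k-\nu/g_{k\alpha})^+$ on these nodes, with $w_k$ chosen to exhaust his budget. A user without nodes has rate zero and $w_k=\infty$. For every link, put
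$$z_{k\alpha}=(w_kg_{k\alpha}/\nu-1)^+.$$

**Definition 8.** A node $\alpha$ with owner $k$ is *protected* if, for every $\ell\ne k$, either $z_{\ell\alpha}=0$ or $z_{\ell\alpha}<\Gamma z_{k\alpha}$.

In particular, $\alpha$ is protected and carries positive power if
$$w_kg_{k\alpha}>\nu\quad\text{and}\quad w_kg_{k\alpha}>(1-\theta)w_\ell g_{\ell\alpha}+\theta\nu\ \text{ for all }\ell\ne k.\tag{6}$$

**Lemma 9.** *Almost surely, every allocation with finite water levels in which all nodes are protected is a stable equilibrium.*

*Proof.* If $\ell$ transmits on the set $S$ of nodes, then $w_\ell=(P+\sum_{\beta\in S}\nu/g_{\ell\beta})/|S|$. There are finitely many such sets, so almost surely $w_\ell g_{\ell\alpha}\ne\nu$ for all $S$ and all $\alpha\notin S$.

On the support we have $v_{k\alpha}=1/w_k$. Off the support, $v_{\ell\alpha}=g_{\ell\alpha}/[\nu(1+\Gamma z_{k\alpha})]<1/w_\ell$, where $k$ is the owner of $\alpha$. So the profile is an equilibrium.

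The face defined by the support is invariant under (1), so the Jacobian is block triangular. Its transverse eigenvalues are $v_{\ell\alpha}-1/w_\ell<0$. Within the face the users do not interact, and the linearized equation for user $k$ is
$$\dot\xi_\alpha=-w_k^{-2}p_{k\alpha}\Big(\xi_\alpha-P^{-1}\sum_\beta p_{k\beta}\xi_\beta\Big),\qquad\sum_\alpha\xi_\alpha=0.$$
The derivative of $\sum_\alpha\xi_\alpha^2/p_{k\alpha}$ along this equation is $-2w_k^{-2}\sum_\alpha\xi_\alpha^2$. Hence all eigenvalues have negative real part. ∎

**Lemma 10.** *Consider an allocation with $\mu=\max_kw_k/P\le1/8$. Suppose that the sum rate cannot be increased by transferring node $\alpha$ to another user. Then the allocation is $4\mu$-balanced at $\alpha$. If moreover $4\mu\le\log\Gamma$, then $\alpha$ is protected.*

*Proof.* Suppose that a user with level $w$ multiplies his powers by $1+t>0$ on some of his nodes, which carry total power $Q$. Since $p_\beta\le w$, concavity shows that his rate on these nodes changes by
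$$\sum_\beta\log(1+tp_\beta/w)\ge(Q/w)\log(1+t).\tag{7}$$

Let $k$ own $\alpha$, and drop the index $\alpha$. We claim that each $\ell\ne k$ has $z_\ell=0$ or $z_\ell<e^{4\mu}z_k$. Suppose that some $\ell$ violates this. Put $a_j=z_j/(1+z_j)$ and $F(z)=\log(1+z)-z/(1+z)$, and transfer the node to $\ell$.

User $k$ loses the rate $\log(1+z_k)$ and spreads the power $a_kw_k<P$ proportionally over his other nodes. By (7) and $\log(1+t)\ge t/(1+t)$, he recovers at least $a_k-\mu a_k^2$.

User $\ell$ puts power $a_\ell w_\ell$ on the node and earns $\log(1+z_\ell)$ there. He withdraws this power proportionally from his other nodes. By (7) and $\log(1-t)\ge-t-t^2$ for $0\le t\le1/2$, this costs at most $a_\ell+\mu a_\ell^2$.

Water-filling again can only improve both rates. Since $a_k\le a_\ell$, the sum rate changes by at least $F(z_\ell)-F(z_k)-2\mu a_\ell^2$. But $F'(z)=z/(1+z)^2$, so
$$F(z_\ell)-F(z_k)\ge\int_{e^{-4\mu}z_\ell}^{z_\ell}\frac{z\,dz}{(1+z_\ell)^2}=\frac{1-e^{-8\mu}}2\,a_\ell^2>2\mu a_\ell^2.$$
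This contradiction proves the claim. Both assertions follow, because $Y_\alpha=\nu(1+\max_jz_j)$ and $p_{k\alpha}/w_k=a_k$. ∎

We can therefore *pin* some nodes to owners of our choice, and *complete* the allocation by assigning the remaining nodes so as to maximize the sum rate. When $\mu$ is small, only the pinned nodes need to be checked.

### 4.2. The Number of Attractors

**Theorem 11.** *Fix $\Gamma>1$ and $\sigma^2>0$, and let $K\to\infty$ and $A/K\to\infty$. Then, in probability,*
$$\frac{\log N}{A\log K}\to1-\frac1\Gamma\qquad\text{and}\qquad\frac{\log N_{\rm st}}{A\log K}\to1-\frac1\Gamma.$$
*Moreover, for each fixed $\gamma\in(1/\Gamma,1)$, there are w.h.p. at least $K^{(1-\gamma-o(1))A}$ stable equilibria with*
$$\frac1A\sum_ku_k=\log\frac{\gamma\log K}{\Gamma\sigma^2}+o(1).\tag{8}$$

*Proof.* By Proposition 7, it suffices to prove the last assertion and let $\gamma\downarrow1/\Gamma$. Fix $\delta\in(0,1)$ with $1+\delta<\gamma\Gamma$, and note that $P\to\infty$.

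*Step 1: nodes with a large gain.* Call $\alpha$ *peaked* if $\max_kg_{k\alpha}>(1+\delta)L$, and pin each peaked node to its best user. A node is peaked with probability at most $K^{-\delta}$. For fixed $\varepsilon>0$, the probability that a given user receives at least $\varepsilon P$ peaked nodes is at most $(eK^{-\delta}/\varepsilon)^{\varepsilon P}=o(1/K)$. So w.h.p. every user receives $o(P)$ peaked nodes. By Markov's inequality, w.h.p. there are at most $AK^{-\delta/2}$ in total.

*Step 2: the other nodes.* Condition on the set of peaked nodes. The gains at the other nodes are i.i.d. exponentials conditioned to be at most $(1+\delta)L$. Call a link to such a node *admissible* if $\gamma L\le g_{k\alpha}\le\gamma L+1$. For large $K$, this has probability at least $K^{-\gamma}/2$.

Split these nodes into blocks of size $K$, padding the last block with independent dummy nodes. Give each admissible link one of $D=\lfloor K^{1-\gamma}/(2L^2)\rfloor$ colors, uniformly and independently. Within a block, each color forms a random $K\times K$ bipartite graph with edge probability at least $L^2/K$.

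By König's theorem, such a graph lacks a perfect matching only if its matrix has a zero $a\times b$ submatrix with $a+b=K+1$. This has probability at most
$$2\sum_{a\ge1}K^{2a}e^{-aL^2/2}=O(K^2e^{-L^2/2}).$$
Call a block *good* if every color contains a perfect matching. A block fails to be good with probability at most $K^{-3}$. So w.h.p. at most $A/K^2=P/K$ real nodes lie in bad blocks, and we leave these unpinned.

A good block contains a $D$-regular bipartite graph of admissible links. By the Egorychev–Falikman theorem [10, 11], a doubly stochastic $K\times K$ matrix has permanent at least $K!/K^K$. The block therefore has at least $K!\,(D/K)^K\ge(D/e)^K$ admissible perfect matchings. We pin its real nodes according to any one of them. There are $(1-o(1))P$ good blocks without dummies, so the number of pinnings is at least
$$(D/e)^{(1-o(1))A}=K^{(1-\gamma-o(1))A}.$$

*Step 3: stability.* Complete any one of these pinnings. All estimates below are uniform in this choice. Each user owns $(1+o(1))P$ nodes, and he owns $(1-o(1))P$ of them through admissible links. His budget gives
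$$(1-o(1))P\Big(w_k-\frac\nu{\gamma L}\Big)\le P\le(1+o(1))Pw_k,$$
so $w_k=1+o(1)$ for all $k$. Thus $\mu\to0$, and the unpinned nodes are protected by Lemma 10.

At a peaked node, the owner has the largest gain and this gain exceeds $L$, so (6) holds. At a node of a good block, (6) holds because
$$(1-\theta)w_\ell g_{\ell\alpha}+\theta\nu\le(1+o(1))\frac{(1+\delta)L}\Gamma<(1-o(1))\gamma L\le w_kg_{k\alpha}.$$
By Lemma 9, we obtain a stable equilibrium. Pinned nodes carry positive power, so different pinnings give different equilibria.

*Step 4: rates.* Each node of a good block contributes $\log(w_kg_{k\alpha}/\nu)=\log(\gamma L/\nu)+o(1)$ to the sum rate. All but $O(AK^{-\delta/2})$ nodes are of this kind. Any other node contributes at most $2\max_kg_{k\alpha}/\nu$. These bounds sum to $O(AL/K^2)$ over the unpinned nodes, and their sum over the peaked nodes has expectation $O(ALK^{-\delta})$. Both sums are $o(A)$ w.h.p., which proves (8). ∎

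*Remark.* Each stable equilibrium attracts an open set of interior initial conditions, so the global convergence theorem of [1] fails along with uniqueness. By (8), the initial condition also affects performance: on top of the coding loss $\Gamma$, the users may lose any further factor $1/\gamma\in(1,\Gamma)$ in SNR.

Our last result shows that the dependence on $A$ and $\Gamma$ in Theorem 5 is optimal for bounded gaps. It is proved in Appendix A.

**Theorem 12.** *Fix $K\ge2$, $\sigma^2>0$ and $\Gamma_0>1$. There is $c>0$ such that, if $1<\Gamma\le\Gamma_0$ and $(\Gamma-1)A\to\infty$, then w.h.p.*
$$N_{\rm st}\ge e^{c(\Gamma-1)A}.$$

## 5. Conclusions

In symmetric Rayleigh networks with many bands, Shannon's rate lies at the edge of the uniqueness region. With a fixed number of users, the uniqueness theorem of [1] extends with high probability to $\Gamma-1\ll1/A$ and fails for bounded gaps with $\Gamma-1\gg1/A$. With a fixed gap and $1\ll K\ll A$, the equilibria and the stable equilibria are both counted by the exponent $1-1/\Gamma$.

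We have not determined the exponent when $A$ is comparable to $K$, nor the optimal dependence on $K$ in Theorem 5. Our results also leave open whether every interior replicator orbit converges when $\Gamma>1$, and which equilibrium is reached from the uniform power allocation.

## Appendix A. Proof of Theorem 12

The plan is to find on the order of $\theta A$ near ties at the equilibrium of the reference game, and to show that a small fraction of them can be resolved arbitrarily. Note that $\theta A\to\infty$. All constants depend only on $K$, $\sigma^2$ and $\Gamma_0$.

Let $h=2K\Gamma_0\sigma^2\ge2K\nu$, and call a node *moderate* if all its gains lie in $[h,2h]$. For some $c_0>0$, there are w.h.p. at least $c_0A$ moderate nodes.

*Step 1: near ties.* Let $(q,w^*,r^*)$ be the almost surely unique equilibrium of the reference game. The total power is $A$, so some moderate node is allotted total power at most $1/c_0$. At that node, $hw_k^*\le r^*_\alpha\le\nu+2h/c_0$ for every $k$. Hence
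$$1/K\le w_k^*\le C_0\equiv1+2/c_0\quad\text{for all }k.\tag{9}$$
Since $r^*_\alpha=\max\{\nu,\max_kw_k^*g_{k\alpha}\}$, every moderate node satisfies
$$2\nu\le r_\alpha^*\le2hC_0.\tag{10}$$
Call a node *contested* if it satisfies (10) and two users have $w_k^*g_{k\alpha}\ge e^{-\theta/6}r_\alpha^*$.

For a set $E$ of links, consider the reference game with all links outside $E$ deleted. By (2), $q$ has support $E$ precisely when this restricted game has an equilibrium with support $E$, and every gain outside $E$ is at most the corresponding ratio $r_\alpha/w_k$ of the restricted game. These ratios depend only on $g_E$, by Lemma 4. Consequently, given the support $E$ and the gains $g_E$, the vectors $w^*,r^*$ are determined, and the other gains are independent exponentials conditioned on $g_{k\alpha}\le r_\alpha^*/w_k^*$.

Condition on $(E,g_E)$. W.h.p. these data satisfy (9), and (10) holds at $c_0A$ or more nodes. Each such node is used in $q$, and it is contested if it has two users. Otherwise, choose a user $\ell$ who does not use it. His threshold $t=r_\alpha^*/w_\ell^*$ lies in the fixed interval $[2\sigma^2/C_0,\,2hKC_0]$. The node is therefore contested with conditional probability at least $t(1-e^{-\theta/6})e^{-t}\ge c'\theta$. These events are conditionally independent, so w.h.p. there are at least $c_1\theta A$ contested nodes, for some $c_1>0$.

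*Step 2: bounded water levels.* Choose a set $B$ of $\lfloor c_2\theta A\rfloor$ contested nodes, where $c_2\le\min\{c_1,c_0/2\}$ will be fixed below. Pin each to either of two users who contest it, and complete the allocation.

Some user $k$ owns at least $c_0P/2$ unpinned moderate nodes. On one of them, say $\alpha$, he spends at most $2/c_0$. Thus $w_k\le C_0$, and his rate at $\alpha$ is at most $R=\log(1+4h/(c_0\sigma^2))$.

Any other user $\ell$ could take over $\alpha$ with power $x=\min\{w_\ell,P/2\}$. By (7), withdrawing this power from his other nodes costs at most $2x/w_\ell\le2$, and it costs nothing if he owns no nodes. Since the completion is optimal,
$$\log(1+hx/\nu)\le R+2.$$
As $h\ge\nu$ and $P\to\infty$, all water levels are at most $C_1=\max\{C_0,e^{R+2}\}$ for large $A$. This constant does not depend on $c_2$ or on the pinning.

*Step 3: stability.* We now have $\mu\le C_1K/A=o(\theta)$, and $\theta\le\log\Gamma$. By Lemma 10, all nodes outside $B$ are protected and $4\mu$-balanced. Both in our allocation and in $q$, each user spends at most a fraction $\rho=C_1Kc_2\theta$ of his budget on $B$. Take $c_2\le1/(24C_1K^2)$. For large $A$, Lemma 4 gives
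$$|\log(w_k/w_k^*)|\le K(8\mu+2\rho)\le\theta/6\quad\text{for all }k.$$

Let $\alpha\in B$ have owner $k$. Then $w_kg_{k\alpha}\ge e^{-\theta/3}r_\alpha^*>\nu$. For $\ell\ne k$, (10) gives
$$(1-\theta)w_\ell g_{\ell\alpha}+\theta\nu\le e^{\theta/6}(1-\theta/2)\,r_\alpha^*<e^{-\theta/3}r_\alpha^*.$$
So (6) holds on $B$, and the allocation is a stable equilibrium by Lemma 9. The $2^{|B|}$ pinnings have distinct supports. Since $\theta\ge(\Gamma-1)/\Gamma_0$, the theorem follows. ∎
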